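\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\renewcommand{\P}{\mathbb P}
\newcommand{\ep}{\varepsilon}

\title{Stopping games with an unknown state and many competitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the random horizon that competition creates in a stopping problem with an unknown binary state. Each of $N$ players privately observes a L\'evy process. The processes are conditionally independent and identically distributed, with locally equivalent laws in the two states. The first player to stop obtains an opportunity which is unprofitable under the prior. We show that, as $N\to\infty$, all Nash equilibria, including asymmetric and randomised ones, give the same explicit relation between the two conditional laws of the horizon and the same explicit total value. The limit depends on the signal only through the upward jumps of its likelihood ratio, and the limiting value is zero precisely when there are no such jumps. For Brownian signals we also find the limit law of the horizon, and we show that the total value decays like $1/\log N$, with a constant given by a binary entropy.
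\end{abstract}

\section{Introduction}

An agent who takes time to evaluate an opportunity may lose it to a competitor, and good opportunities are lost sooner than bad ones. Ekstr\"om and Wang \cite{EW} describe this by a random horizon whose law depends on an unknown state $\theta\in\{0,1\}$. That law is an input to their model, and in their hiring problem it is exponential. If the competitors also learn and optimise, then the law of the horizon is determined in equilibrium. We study the game in which each of $N$ players chooses a stopping time $\tau_i$, based on a private signal, to maximise
\begin{equation}\label{game}
V_i=\E\left[e^{-r\tau_i}\left(d1_{\{\theta=1\}}-c1_{\{\theta=0\}}\right)1_{\{i\text{ wins}\}}\right].
\end{equation}
Here $c,d,r>0$, and the winner is the first player to stop. We ask which horizon arises when $N$ is large, and how much of the value of the opportunity survives.

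Games where the players share their information go back to the rent equalisation result of \cite{FT}; see \cite{CO} for recent work with several players and a diffusion. Games with private information about one's own payoff are studied in \cite{LP}, \cite{HS} and \cite{GG}, and uncertainty about the presence of a rival in \cite{DE}. When the private information concerns a common state, there is also a winner's curse, since the opportunity is still available only if no rival has been convinced. The closest works in this direction are \cite{BLM} and \cite{B}, which analyse two-player races where learning is driven by Poisson news. Limits with many players are known for common-value auctions \cite{Mi} and for timing games without payoff externalities \cite{MV}, and the tail of the likelihood ratio is decisive in the search model of \cite{LW}. In these three models each informed agent receives a single signal.

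In this article we find the limit of the game \eqref{game} for every L\'evy signal whose two conditional laws are different and locally equivalent. We assume that stopping is unprofitable under the prior, that is,
\begin{equation}\label{k}
k:=\frac{\pi d}{(1-\pi)c}<1,\qquad\text{where }\pi=\P(\theta=1)\in(0,1).
\end{equation}
Nash equilibria exist, and Theorem~\ref{main} shows that along every sequence of them,
\begin{equation}\label{limit}
\lim_{N\to\infty}\sum_{i=1}^NV_i=\pi d-(1-\pi)c\left(1-\exp\left\{-\int_{\log(1/k)}^\infty\frac{dz}{m(z)-1}\right\}\right).
\end{equation}
The function $m$ is given in \eqref{m}. Informally, $m(z)$ is the mean likelihood ratio of a player who passes the level $e^z$ exceptionally early. The same function determines the relation between the two conditional laws of the horizon.

The function $m$ depends only on the upward jumps of the likelihood ratio, and it is unchanged if their intensity is multiplied by a constant. If there are no such jumps, then $m(z)=e^z$ and the limit in \eqref{limit} is zero. Otherwise the limit is strictly positive. Thus competition destroys the whole value of a Brownian signal, however precise, whereas sudden good news retains a value, however rare. Giving all players an additional source of information can strictly lower the limit.

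For the Brownian signals in the hiring problem of \cite{EW} we obtain the exact rate (Theorem~\ref{brownian}):
\begin{equation}\label{entropy}
\sum_{i=1}^NV_i\sim(1-\pi)c\,\frac{-k\log k-(1-k)\log(1-k)}{2\log N}.
\end{equation}
Neither the signal-to-noise ratio nor the discount rate appears here. We also find the limit law of the horizon on the time scale $1/\log N$. This scale is familiar from the fastest passage of a fixed threshold, see \cite{WSL} and \cite{KS}. For a fixed threshold the rescaled passage time is asymptotically constant, while in equilibrium it remains random.

We first use the measure change of \cite{EW}, which goes back to \cite{K}, to write each player's problem as a call option on her likelihood ratio with an increasing strike. We then use the logarithm of the strike as a clock. On this clock a player stops almost as soon as her option is in the money, which yields a differential equation for the horizon. No symmetry of the equilibrium and no regularity of a stopping boundary is needed. The last three sections treat Brownian, Poisson and compound Poisson signals.

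\section{Problem specification}

Let $\P_0$ and $\P_1$ be the conditional probabilities given $\theta=0$ and $\theta=1$. We write $\P_\theta$ in statements that apply to both. Under $\P_\theta$, the signals $X^1,\dots,X^N$, $N\geq2$, are independent copies of a finite-dimensional L\'evy process $X$ started at zero. For randomisation, player $i$ has a uniform random variable $U_i$, independent of everything else. Let $\F^i$ be the right-continuous filtration generated by $U_i$ and $X^i$.

Throughout the article we assume \eqref{k}, and that the two laws of $X$ are different but equivalent on every bounded time interval. None of the data depends on $N$. By \cite[Theorems 33.1 and 33.2]{Sa}, the likelihood ratio has the form
\[L^i_t=\left.\frac{d\P_1}{d\P_0}\right\vert_{\F^i_t}=e^{Y^i_t},\]
where $Y^i$ is an $\F^i$-L\'evy process under both measures. We denote its L\'evy measure under $\P_0$ by $\nu$; under $\P_1$ it is $e^y\nu(dy)$. The index $i$ is dropped when it is clear from the context, and we set
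\[S_t=\sup_{s\leq t}Y_s,\qquad H(w)=\inf\{t\geq0:Y_t>w\},\qquad z_0=\log(1/k)>0.\]

The game ends when somebody stops. Until then a player knows only that her rivals have not stopped, so a strategy is an $\F^i$-stopping time $\tau_i$ with values in $[0,\infty]$. Let $\gamma=\min_i\tau_i$. If $\gamma<\infty$, the winner is drawn uniformly among the players with $\tau_i=\gamma$, and if $\gamma=\infty$ there is no winner. A profile $(\tau_1,\dots,\tau_N)$ is a \emph{Nash equilibrium} if no player can increase her payoff \eqref{game} by changing her own strategy. We use the normalised payoffs $u_i=V_i/((1-\pi)c)$, which satisfy
\begin{equation}\label{total}
\sum_{i=1}^Nu_i=k\E_1[e^{-r\gamma}]-\E_0[e^{-r\gamma}]\leq k.
\end{equation}
Finally, define the survival functions
\[G^i_\theta(t)=\P_\theta(\tau_i>t),\qquad F_\theta(t)=\P_\theta(\gamma>t)=\prod_jG^j_\theta(t),\qquad F^i_\theta(t)=\prod_{j\neq i}G^j_\theta(t),\]
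all with the value 1 at $t=0-$. The pair $(F^i_0,F^i_1)$ describes the state-dependent horizon faced by player $i$.

\begin{remark}
If $k\geq1$, then it is an equilibrium that everybody stops at time zero, whatever the signal. This is the reason for assumption \eqref{k}.
\end{remark}

\section{Reformulation of the game using a measure change}

Let $p^j_\theta(t)=\P_\theta(\tau_j=t\mid\tau_j\geq t)$, interpreted as zero if $\P_\theta(\tau_j\geq t)=0$. Breaking ties by independent uniform ranks, we see that if player $i$ stops at $t$, then she wins with probability
\[w^i_\theta(t)=\int_0^1F^i_\theta(t,a)\,da,\qquad F^i_\theta(t,a):=F^i_\theta(t-)\prod_{j\neq i}\big(1-ap^j_\theta(t)\big).\]
Changing measure from $\P_1$ to $\P_0$, her normalised payoff from a strategy $\sigma$ is
\begin{equation}\label{R}
\E_0[R_i(\sigma,L_\sigma)],\qquad R_i(t,l):=e^{-rt}\big(kl\,w^i_1(t)-w^i_0(t)\big).
\end{equation}
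Here and below, rewards vanish when the stopping time is infinite.

\begin{lemma}\label{order}
In a Nash equilibrium,
\begin{equation}\label{dom}
k\P_1(\gamma\in B)\geq\P_0(\gamma\in B)\quad\text{for all Borel sets }B\subseteq[0,\infty).
\end{equation}
In particular, $0<F_1\leq F_0$ and $F_0\geq1-k$. Moreover, each ratio $G^i_1/G^i_0$ is non-increasing and at most 1, and $p^i_1(t)>p^i_0(t)$ whenever $\tau_i$ has an atom at $t<\infty$. The same holds for the game in which stopping is restricted to a discrete grid of times.
\end{lemma}

\begin{proof}
A player may replace $\tau_i$ by $\infty$ on any $\F^i_{\tau_i}$-measurable event, so $R_i(\tau_i,L_{\tau_i})\geq0$ a.s. Consequently,
\begin{equation}\label{IR}
k\,w^i_1(t)\,\P_1(\tau_i\in dt)\geq w^i_0(t)\,\P_0(\tau_i\in dt)
\end{equation}
as measures on $[0,\infty)$. Summing over $i$ gives \eqref{dom}. Hence $1-F_0\leq k(1-F_1)$, and $F_1>0$ by local equivalence.

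At times where no player has an atom we have $w^i_\theta=F_\theta/G^i_\theta$. On this set, \eqref{IR} and $F_1\leq F_0$ show that the hazard measure $\P_\theta(\tau_i\in dt)/G^i_\theta(t-)$ is at least as large for $\theta=1$ as for $\theta=0$.

Now fix $t$, and let $K=\{j:0<p^j_1(t)\leq p^j_0(t)\}$. Given $\gamma\geq t$, the probability that a member of $K$ wins at $t$ is a function $Q$ of the vector $p_\theta=(p^j_\theta(t))_j$. It is non-decreasing in the coordinates in $K$ and non-increasing in the others, so $Q(p_1)\leq Q(p_0)$. Summing \eqref{IR} over $K$ gives $kF_1(t-)Q(p_1)\geq F_0(t-)Q(p_0)$. Thus $Q(p_0)=0$, and $K$ is empty. The hazard measures are therefore ordered at the atoms as well, which gives the monotonicity of $G^i_1/G^i_0$.
\end{proof}

Call a profile \emph{ordered} if all $G^i_\theta$ are positive and all ratios $G^i_1/G^i_0$ are non-increasing and at most 1. For such a profile, define
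\[\zeta(t)=\log\frac{F_0(t)}{kF_1(t)},\qquad\zeta_i(t)=\log\frac{F^i_0(t)}{kF^i_1(t)},\qquad\psi_i(t,l)=e^{-rt}F^i_0(t)\big(le^{-\zeta_i(t)}-1\big)^+.\]
The functions $\zeta$ and $\zeta_i$ are right-continuous and non-decreasing, with $z_0\leq\zeta_i\leq\zeta$. The reward $\psi_i$ is right-continuous and non-increasing in $t$, and Lipschitz in $l$ with constant $k$. Moreover, $R_i(t,l)=\int_0^1f(a)\,da$, where
\begin{equation}\label{f}
f(a)=e^{-rt}F^i_0(t,a)\left(kl\,\frac{F^i_1(t,a)}{F^i_0(t,a)}-1\right).
\end{equation}
Both $F^i_0(t,a)$ and the ratio in \eqref{f} are non-increasing in $a$. Thus $f(a)\leq f(0)^+$, and $f(a)\geq f(1)$ if $f(1)>0$. It follows that
\begin{equation}\label{sandwich}
\psi_i(t,l)\leq R_i(t,l)^+\leq\psi_i(t-,l).
\end{equation}

\begin{proposition}\label{call}
In a Nash equilibrium, nobody stops at time zero, and no two players have an atom at the same finite time. Furthermore,
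\begin{equation}\label{osp}
u_i=\E_0[\psi_i(\tau_i,L_{\tau_i})]=\sup_\sigma\E_0[\psi_i(\sigma,L_\sigma)],
\end{equation}
and
\begin{equation}\label{above}
Y^i_{\tau_i}\geq\zeta_i(\tau_i)\geq z_0\quad\text{a.s. on }\{\tau_i<\infty\}.
\end{equation}
\end{proposition}

\begin{proof}
Since $R_i(0,1)<0$, nobody stops at zero. Suppose that player $i$ and some other player both have an atom at $t>0$, and let $E=\{\tau_i=t\}$. By Lemma~\ref{order}, the ratio in \eqref{f} is strictly decreasing in $a$. With $l=L_t$ we have $\int_0^1f\geq0$ on $E$, so $f(0)>0$ and $f(a)<f(0)$ for $a>0$. In other words, $R_i(t-,L_t)>R_i(t,L_t)$ on $E$.

The $\sigma$-algebras $\F^i_t$ and $\F^i_{t-}$ agree up to null sets. Hence the events
\[E_\eta=\{\P_0(E\mid\F^i_{t-\eta})>1/2,\ \tau_i>t-\eta\}\]
satisfy $\P_0(E\triangle E_\eta)\to0$ as $\eta\downarrow0$. Let player $i$ stop at $t-\eta$ on $E_\eta$, and at $\tau_i$ otherwise. Since $L_{t-\eta}\to L_t$ in $L^1(\P_0)$, her gain tends to $\E_0[R_i(t-,L_t)-R_i(t,L_t);E]>0$, a contradiction.

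Thus $w^i_\theta(\tau_i)=F^i_\theta(\tau_i)$ a.s. on $\{\tau_i<\infty\}$. Together with $R_i(\tau_i,L_{\tau_i})\geq0$, this gives \eqref{above} and the first equality in \eqref{osp}. For any $\sigma$, the player can obtain $\E_0[R_i(\sigma,L_\sigma)^+]$, so the second equality follows from \eqref{sandwich}.
\end{proof}

Problem \eqref{osp} is the reduced hiring problem of \cite{EW}, with the horizon generated by the rivals. Before passing to the limit we check that equilibria exist. The argument is of the payoff security type, cf. \cite{R}.

\begin{proposition}\label{exist}
For every $N\geq2$ there is a symmetric Nash equilibrium.
\end{proposition}

\begin{proof}
First restrict stopping to the grid $2^{-n}\mathbb N_0$. Represent a strategy by the conditional probabilities $\xi_t$ of having stopped by the grid time $t$, given the signal. These form a non-decreasing adapted sequence with values in $[0,1]$, and every such sequence is realised by $\inf\{t:\xi_t\geq U_i\}$. The set of sequences is convex, and it is compact in the product of the weak$^*$ topologies of $L^\infty$. The probabilities $\E_\theta[\xi_t]$ are continuous and affine in $\xi$. Since $r>0$, the payoff from $\xi'$ against rivals who all use $\xi$ is jointly continuous, and it is affine in $\xi'$. The best response correspondence thus has a closed graph and non-empty convex values, and by \cite{Gl} it has a fixed point $\xi^n$.

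Extend $\xi^n$ as a step function, and take a subsequence along which $\xi^n_t$ converges weak$^*$ for each dyadic $t$. The right-continuous regularisation of the limit defines a strategy $\tau$, and the survival functions converge to those of $\tau$ at their continuity points. By Lemma~\ref{order}, the profile in which everybody uses $\tau$ is ordered. By \eqref{total} and symmetry, the grid equilibrium payoffs $u^n$ converge to its payoff $u$. Denote the corresponding rewards by $\psi^n$ and $\psi$.

Let $\sigma$ be any strategy, and let $\eta>0$. Under $\P_0$, the process $\tilde X_t=X_{\eta+t}-X_\eta$ is a copy of $X$, with likelihood ratio $\tilde L_t=L_{\eta+t}/L_\eta$. Put $\tilde\sigma=\sigma-\eta$ on $\{\sigma>\eta\}$, and $\tilde\sigma=\infty$ otherwise. This is a strategy based on $\tilde X$, with the history up to $\eta$ serving as independent randomisation. If $\tilde\sigma_n$ is the first grid time after $\tilde\sigma$, then \eqref{sandwich} gives $u^n\geq\E_0[\psi^n(\tilde\sigma_n,\tilde L_{\tilde\sigma_n})]$. By monotonicity in time and Fatou's lemma,
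\[u\geq\E_0[\psi(\sigma-,L_\sigma/L_\eta);\sigma>\eta]\geq\E_0[\psi(\sigma-,L_\sigma);\sigma>\eta]-\E_0|L_\eta-1|.\]
Optional sampling also gives
\[\E_0[\psi(\sigma-,L_\sigma);\sigma\leq\eta]\leq\E_0[(kL_\eta-1)^+]\leq\E_0|L_\eta-1|.\]
By \eqref{R} and \eqref{sandwich}, the deviation $\sigma$ earns at most $u+2\E_0|L_\eta-1|$. Let $\eta\downarrow0$.
\end{proof}

\section{The limit of many players}

From now on, an arbitrary Nash equilibrium is fixed for each $N$. The dependence on $N$ is mostly suppressed, and limits are taken as $N\to\infty$ unless otherwise stated.

We begin by defining the function $m$ in \eqref{limit}. Set $J=0$ if $\nu((0,\infty))=0$, and let $J\in(0,\infty]$ be the supremum of the support of $\nu$ otherwise. If $J>0$ and $(n-1)J<z<nJ$, then $n$ is the least number of jumps that can add up to more than $z$. (If $J=\infty$, only $n=1$ occurs, and $0\cdot\infty=0$.) For such $z$, let
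\[q_\theta(z)=\int_{(0,\infty)^n}e^{\theta(y_1+\dots+y_n)}1_{\{y_1+\dots+y_n>z\}}\,\nu(dy_1)\cdots\nu(dy_n).\]
This is positive, and it is finite because each $y_j$ must exceed $z-(n-1)J$. On each interval $((n-1)J,nJ)$, the function $q_\theta$ is non-increasing and right-continuous. Define, for all but countably many $z>0$,
\begin{equation}\label{m}
m(z)=\begin{cases}q_1(z)/q_0(z)&\text{if }J>0,\\ e^z&\text{if }J=0,\end{cases}
\end{equation}
and let
\[I(z)=\int_{z_0}^{z\vee z_0}\frac{dy}{m(y)-1}.\]
If $J=0$, then
\begin{equation}\label{I0}
e^{-I(z)}=\frac{1-k}{1-e^{-z}},\qquad z\geq z_0.
\end{equation}
If $J>0$, then $m(z)>e^z$, so that $e^{-I(\infty)}>1-k$.

The next lemma is a small-time expansion of a standard kind, cf. \cite{FH}.

\begin{lemma}\label{small}
Let $J>0$, and let $w\in((n-1)J,nJ)$ be a continuity point of $q_0$, and hence of $q_1$. Then $\P_\theta(H(w)\leq t)\sim q_\theta(w)t^n/n!$ as $t\downarrow0$.
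\end{lemma}

\begin{proof}
Take $\ep\in(0,1)$ with $w\pm\ep\in((n-1)J,nJ)$, and take $0<\eta<\ep/(2n)$. Write $Y=Y'+Y''$, where $Y'$ is the sum of the jumps larger than $\eta$. The two processes are independent. Since $Y'$ is compound Poisson,
\[\P_\theta(Y'_t>w\pm\ep)=q_\theta(w\pm\ep)t^n/n!+O(t^{n+1}).\]
The Laplace exponent of $Y''$ at $\lambda\geq1$ is at most $C\lambda^2e^{\lambda\eta}$. Doob's inequality with $\lambda=\log(1/t)/(2\eta)$ therefore yields
\[\P_\theta\Big(\sup_{s\leq t}Y''_s\geq\ep\Big)=O(t^{\ep/(2\eta)})=o(t^n).\]
Hence
\[\P_\theta(Y'_t>w+\ep)\,\P_\theta(Y''_t>-\ep)\leq\P_\theta(H(w)\leq t)\leq\P_\theta(Y'_t>w-\ep)+o(t^n).\]
Divide by $t^n$, and let first $t$ and then $\ep$ tend to zero.
\end{proof}

By \cite[Theorem 24.7 and Corollary 24.8]{Sa}, exactly one of the following holds.
\begin{itemize}
\item[(U)] The support of $Y_t$ is unbounded above for every $t>0$.
\item[(B)] $Y_t=\mu t-Z_t$, where $Z$ is a subordinator with $\P_0(Z_t\leq\ep)>0$ for all $t,\ep>0$.
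\end{itemize}
In case (B) we have $J=0$, and $\mu>0$ since $\E_0[L_t]=1$ and $Y\not\equiv0$. We treat case (U) first. The following lemma says that the race is then short, and that no single player affects it.

\begin{lemma}\label{short}
Let $h=h_N\to0$ and $p=\max_\theta\P_\theta(S_h\geq z_0)$, so that $p\to0$. Uniformly in $i$ and in $0\leq t\leq t'\leq h$,
\begin{equation}\label{negl}
\zeta(t)-\zeta_i(t)=O(p),\qquad\zeta(t)-\zeta(t-)=O(p),
\end{equation}
and
\begin{equation}\label{count}
\log\frac{F_\theta(t)}{F_\theta(t')}=(1+O(p))\sum_i\P_\theta(t<\tau_i\leq t').
\end{equation}
In case {\rm(U)}, $h$ can be chosen so that $\zeta(h)\to\infty$, and then $\max_iF^i_1(h)\to0$.
\end{lemma}

\begin{proof}
By \eqref{above}, $G^i_\theta(h)\geq1-p$. This gives \eqref{count}, and also the first part of \eqref{negl} since $\zeta-\zeta_i=\log(G^i_0/G^i_1)$. The second part follows because at most one player has an atom at $t$.

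For fixed $t>0$, \eqref{total} and \eqref{osp} give
\[k\geq Ne^{-rt}(1-k)\,\E_0\big[(L_te^{-\zeta(t)}-1)^+\big].\]
In case (U) this forces $\zeta(t)\to\infty$, so it suffices to let $h$ tend to zero slowly. Finally, $F^i_1\leq e^{-\zeta_i}/k$.
\end{proof}

Assume (U), and fix such an $h$. For $z\in\mathbb R$, define
\[t(z)=\inf\{t\geq0:\zeta(t)>z\},\qquad A^N_\theta(z)=-\log F_\theta(t(z)).\]
For fixed $z$ we have $t(z)\leq h$ when $N$ is large, and $t(z)=0$ if $z<z_0$. By \eqref{negl},
\begin{equation}\label{clock}
\zeta(t(z))=z\vee z_0+o(1),\qquad A^N_1(z)-A^N_0(z)=(z-z_0)^++o(1).
\end{equation}
We next show that few players get a reward of order one, and that those who do stop before $\zeta$ has moved appreciably.

\begin{lemma}\label{myopic}
Assume {\rm(U)}, and fix $z\in\mathbb R$, $w>z\vee z_0$ and $\ep>0$. Then
\begin{itemize}
\item[(i)] $N\P_\theta(H(w)\leq t(z))$ is bounded;
\item[(ii)] $\sum_i\P_\theta\big(H^i(w)\leq t(z),\ \tau_i>t(z+\ep)\big)\to0$.
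\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $z\geq z_0$, since otherwise the events are null. Fix $i$, and write $\sigma=H^i(w)$ and $\tau=\tau_i$. The constants and error terms below are uniform in $i$, and $N$ is large.

On $\{\sigma\leq t(z)\}$ we have $L_\sigma\geq e^w$ and $\zeta_i(\sigma)\leq z+o(1)$. Thus $\psi_i(\sigma,L_\sigma)\geq c_1L_\sigma$ for some constant $c_1>0$, and \eqref{osp} gives
\[u_i\geq c_1\P_1(\sigma\leq t(z))\geq c_1\P_0(\sigma\leq t(z)).\]
Now (i) follows from \eqref{total}.

Let $E=\{\sigma\leq t(z)\wedge\tau\}$ and $\delta=\E_0|L_h-1|$, so that $\delta\to0$. If $\rho$ is a stopping time with $\sigma\leq\rho\leq h$ on $E$, then the strong Markov property and optional sampling give
\begin{equation}\label{move}
\E_0[|L_\rho-L_\sigma|;E]\leq\delta\,\P_1(E).
\end{equation}
Replacing $\tau$ by $\sigma$ on $E$ is not profitable. Splitting according to whether $\tau\leq h$, and using \eqref{move} with $\rho=\tau\wedge h$, we obtain
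\begin{equation}\label{compare}
\E_0[\psi_i(\sigma,L_\sigma);E]\leq\E_0[\psi_i(\tau,L_\tau);E]\leq\E_0[\psi_i(\tau,L_\sigma);E]+\big(\delta+F^i_1(h)\big)\P_1(E).
\end{equation}
The difference $\psi_i(\sigma,L_\sigma)-\psi_i(\tau,L_\sigma)$ is non-negative on $E$. On the smaller event $D=\{\sigma\leq t(z),\ \tau>t(z+\ep)\}$ it is at least
\[e^{-rh}(1-k)L_\sigma\left(e^{-\zeta_i(\sigma)}-\max\big\{e^{-w},e^{-\zeta_i(t(z+\ep))}\big\}\right)\geq c_2L_\sigma,\]
where $c_2>0$ by \eqref{negl} and \eqref{clock}. Hence \eqref{compare} gives $\E_0[L_\sigma;D]=o(1)\P_1(E)$. Moreover,
\[\P_0(D)\leq\E_0[L_\sigma;D],\qquad\P_1(D)=\E_0[L_h;D]\leq\E_0[L_\sigma;D]+\delta\,\P_1(E).\]
Summing over $i$ and using (i) proves (ii).
\end{proof}

\begin{proposition}\label{curve}
Assume {\rm(U)}. Then $A^N_\theta(z)\to I(z)+\theta(z-z_0)^+$ for every $z$. If $J>0$ and $z_n<z<nJ$, where $z_n:=z_0\vee((n-1)J)$, then also
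\begin{equation}\label{time}
\frac{N\,t(z)^n}{n!}\to\int_{z_n}^z\frac{dy}{q_1(y)-q_0(y)}.
\end{equation}
\end{proposition}

\begin{proof}
We have $A^N_0\leq-\log(1-k)$, so $A^N_1(z)$ is bounded for each $z$ by \eqref{clock}. Since $L_{\tau_i}\geq1/k$, formula \eqref{count} shows that the increment of $A^N_0$ over a fixed interval is at most $k$ times that of $A^N_1$, up to $o(1)$. By Helly's theorem and \eqref{clock}, every subsequence therefore has a further subsequence along which $A^N_\theta\to A_\theta$ pointwise. The limits are non-decreasing and Lipschitz, they vanish on $(-\infty,z_0]$, and
\begin{equation}\label{diff}
A_1(z)-A_0(z)=(z-z_0)^+,\qquad A_\theta(z)=\lim\sum_i\P_\theta(\tau_i\leq t(z)).
\end{equation}
It suffices to identify the limits along such a subsequence.

\emph{The case $J=0$.} Let $z_0\leq z<z'<w<w'$. A player who stops in $(t(z),t(z')]$ has $Y_{\tau_i}\geq z-o(1)$, by \eqref{above} and \eqref{negl}. Since $Y_{H(w)}=w$, the expected number of these players with $Y_{\tau_i}>w'$ is at most
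\[N\P_\theta(H(w)\leq t(z'))\,\P_\theta(S_h\geq w'-w),\]
which tends to zero by Lemma~\ref{myopic}(i). Changing measure at $\tau_i$ and letting $w'\downarrow z'$, we get
\[e^z\big(A_0(z')-A_0(z)\big)\leq A_1(z')-A_1(z)\leq e^{z'}\big(A_0(z')-A_0(z)\big).\]
Thus $A_1'=e^zA_0'$ a.e. on $(z_0,\infty)$, and \eqref{diff} gives $A_0=I$.

\emph{The case $J>0$.} Fix $n$ with $nJ>z_0$. By Lemmas~\ref{small} and~\ref{myopic}(i), $Nt(z)^n$ is bounded for each $z<nJ$. Along a further subsequence, $Nt(z)^n/n!\to x(z)$ for all $z<nJ$, where $x$ is non-decreasing. We have $x(z)=0$ for $z<z_n$: either $z<z_0$ and $t(z)=0$, or $Nt(z)^{n-1}$ is bounded and $t(z)\to0$. In what follows, $w$ and $w'$ are continuity points of $q_0$ in $(z_n,nJ)$, so that
\begin{equation}\label{arrivals}
N\P_\theta(H(w)\leq t(z))\to q_\theta(w)x(z),\qquad z<nJ.
\end{equation}

For an upper bound, let $z_n<z<w<z+\ep<z'<nJ$. For large $N$, a player who stops in $(t(z+\ep),t(z')]$ has $Y_{\tau_i}>w$, and hence $H^i(w)\leq t(z')$. By Lemma~\ref{myopic}(ii), we may disregard those with $H^i(w)\leq t(z)$. Therefore $A_\theta(z')-A_\theta(z+\ep)\leq q_\theta(w)(x(z')-x(z))$, and letting $\ep\downarrow0$ gives
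\begin{equation}\label{upper}
A_\theta(z')-A_\theta(z)\leq q_\theta(z)\big(x(z')-x(z)\big).
\end{equation}

For a lower bound, let $z_n<z'<w'<w<nJ$, and let $z<z'$ be arbitrary. By \eqref{arrivals}, the events $B_i=\{t(z)<H^i(w)\leq t(z')\}$ satisfy
\[\sum_i\P_\theta(B_i)\to q_\theta(w)\big(x(z')-x(z)\big).\]
On $B_i$, either $H^i(w')\leq t(z)<H^i(w)$, or $Y^i$ rises by at least $w-w'$ within time $h$ after $t(z)$. The latter event is independent of $\{\tau_i\leq t(z)\}$, and its probability tends to zero. Since $\sum_i\P_\theta(\tau_i\leq t(z))$ is bounded,
\[\limsup\sum_i\P_\theta(B_i,\ \tau_i\leq t(z))\leq x(z)\big(q_\theta(w')-q_\theta(w)\big).\]
The right-hand side vanishes as $w'\uparrow w$. Also, $\sum_i\P_\theta(B_i,\ \tau_i>t(z'+\ep))\to0$ by Lemma~\ref{myopic}(ii). Thus $A_\theta(z'+\ep)-A_\theta(z)\geq q_\theta(w)(x(z')-x(z))$. Letting $\ep\downarrow0$ and $w\downarrow z'$ gives
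\begin{equation}\label{lower}
A_\theta(z')-A_\theta(z)\geq q_\theta(z')\big(x(z')-x(z)\big).
\end{equation}

By \eqref{lower}, $x$ is locally Lipschitz on $(z_n,nJ)$. Letting $z\uparrow z_n$ and $z'\downarrow z_n$ in the same inequality shows that $x(z_n+)=0$. By \eqref{upper} and \eqref{lower}, $A_\theta'=q_\theta x'$ a.e. on $(z_n,nJ)$. Since $A_1'-A_0'=1$, we conclude that
\[x'=\frac1{q_1-q_0},\qquad A_0'=\frac1{m-1}\qquad\text{a.e. on }(z_n,nJ).\]
The first identity gives \eqref{time}. The intervals $(z_n,nJ)$ cover $(z_0,\infty)$ up to a countable set, and $A_0$ is Lipschitz, so the second identity gives $A_0=I$.
\end{proof}

In case (B) the race is not short, and a separate argument is needed.

\begin{lemma}\label{bounded}
In case {\rm(B)}, $\sum_iu_i\to0$, and $\liminf\zeta(T)\geq\mu T$ for every $T>0$.
\end{lemma}

\begin{proof}
Fix $T,\ep>0$, and put $g_i(t)=\mu t-\zeta_i(t)$. This function starts at $-z_0$ and has no upward jumps. We claim that, for large $N$, we have $g_i\leq3\ep$ on $[0,T]$ for all $i$. Let
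\[c(\ep)=e^{-rT}(1-k)\,\ep\,\P_0(Z_T\leq\ep)>0,\]
and choose $\eta\in(0,\ep)$ with $e^\eta-1<c(\ep)$.

Suppose that $g_i(t_1)>3\ep$ for some $t_1\leq T$, and let $t_0=\inf\{t:g_i(t)\geq\eta\}\in(0,t_1]$. On $\{\tau_i<t_0\}$ the reward is at most $e^\eta-1$, and $Z_{\tau_i}<\eta$ by \eqref{above}. If the player waits until $t_1$ instead, then $Y_{t_1}-\zeta_i(t_1)\geq\ep$ with conditional probability at least $\P_0(Z_T\leq\ep)$. Her conditional reward is then at least $c(\ep)$. Hence $\tau_i\geq t_0$ a.s., and so $\zeta=\zeta_i$ on $[0,t_0)$.

Since $g_i(t_0-)\geq\eta$, there is a time $t<t_0$ with $\mu t-\zeta_j(t)\geq\mu t-\zeta(t)\geq\eta/2$ for every $j$. By \eqref{osp}, every player then has $u_j\geq c(\eta/4)$. This contradicts \eqref{total} for large $N$, and the claim follows.

The claim gives $\zeta(T)\geq\mu T-3\ep$. Since $Y_t\leq\mu t$, it also gives
\[u_i=k\E_1\left[e^{-r\gamma}\big(1-e^{\zeta_i(\gamma)-Y^i_\gamma}\big);\ i\text{ wins}\right]\leq k\,(3\ep+e^{-rT})\,\P_1(i\text{ wins}).\]
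Sum over $i$, and recall that $T$ and $\ep$ are arbitrary.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Assume \eqref{k}, and let the signal be a L\'evy process whose two conditional laws are different and locally equivalent. For every sequence of Nash equilibria, the following hold as $N\to\infty$.
\begin{itemize}
\item[(i)] The survival functions of the horizon satisfy
\[\sup_{t\geq0}\left|F_0(t)-\exp\left\{-I\left(\log\frac{F_0(t)}{kF_1(t)}\right)\right\}\right|\to0.\]
Moreover, $\P_1(\gamma<\infty)\to1$ and $\P_0(\gamma<\infty)\to1-e^{-I(\infty)}$.
\item[(ii)] The total value satisfies
\[\sum_{i=1}^NV_i\to\pi d-(1-\pi)c\,\big(1-e^{-I(\infty)}\big).\]
The limit is zero if $\nu((0,\infty))=0$, and strictly positive otherwise.
\item[(iii)] If $J>0$ and $z_n<z<nJ$, then
\[\P_\theta\left(\frac{N\gamma^n}{n!}>\int_{z_n}^z\frac{dy}{q_1(y)-q_0(y)}\right)\to e^{-I(z)-\theta(z-z_0)}.\]
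\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{dom},
\begin{equation}\label{tail}
\P_0(t<\gamma<\infty)\leq kF_1(t)\leq e^{-\zeta(t)}.
\end{equation}

Assume (U). If $z<\zeta(t)\leq z'$, then $t(z)\leq t\leq t(z')$, so $F_0(t)$ lies between $e^{-A^N_0(z')}$ and $e^{-A^N_0(z)}$. If we only know that $\zeta(t)>z$, then $F_0(t)$ is within $e^{-z}$ of $e^{-A^N_0(z)}$ by \eqref{tail}. Since $I$ is continuous and bounded, the uniform convergence in (i) follows by applying Proposition~\ref{curve} on a fine partition of a long interval. As $\zeta(h)\to\infty$, we then have
\[F_1(h)\to0,\qquad F_0(h)\to e^{-I(\infty)},\qquad\P_0(h<\gamma<\infty)\to0.\]
This proves the rest of (i). Since $h\to0$, it also gives the limit in (ii) by \eqref{total}. Part (iii) follows from Proposition~\ref{curve} and the monotonicity of $F_\theta$, because the integral in \eqref{time} is strictly increasing in $z$.

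Assume (B), and let $\Delta(t)=k(1-F_1(t))-(1-F_0(t))$. By \eqref{dom}, $\Delta$ is non-negative and non-decreasing. By \eqref{total}, $\sum_iu_i=\int e^{-rt}\,d\Delta(t)$. Hence, for any $T$,
\[\Delta(\infty)\leq e^{rT}\sum_iu_i+kF_1(T).\]
Lemma~\ref{bounded} and \eqref{tail} now show that $\Delta(\infty)\to0$ and $\P_1(\gamma=\infty)\to0$. By \eqref{I0},
\[0\leq F_0(t)-e^{-I(\zeta(t))}=\frac{\Delta(t)}{1-e^{-\zeta(t)}}\leq\frac{\Delta(\infty)}{1-k}.\]
As $e^{-I(\infty)}=1-k$, this proves (i), and the limit in (ii) is Lemma~\ref{bounded}.

In both cases the limit in (ii) equals $(1-\pi)c\,(e^{-I(\infty)}-(1-k))$. Its sign was determined in and after \eqref{I0}.
\end{proof}

\begin{remark}
In case {\rm(U)}, cooperating players could asymptotically obtain the full-information value $\pi d$ without communicating. Fix a small $t$ and a large $K$. For large $N$, let each player stop at $t$ on a randomised part of $\{L_t>K^2\}$ with $\P_1$-probability $K/N$, and never otherwise. Then $\P_1(\gamma=t)\geq1-e^{-K}$ and $\P_0(\gamma<\infty)\leq1/K$. The loss in Theorem~\ref{main} is thus caused by competition alone.
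\end{remark}

\section{An example: a hiring problem with Brownian tests}

Suppose that $N$ companies test the same candidate, and that the first to make an offer hires her. As in \cite{EW}, the tests are Brownian motions with state-dependent drift. If $\omega>0$ is the signal-to-noise ratio, then
\[Y_t=\omega W_t+(\theta-\tfrac12)\omega^2t,\]
where $W$ is a standard Brownian motion under $\P_\theta$. Here $J=0$, so the total value tends to zero. To find the rate, put
\[b=\sqrt{2\log N},\qquad\eta=1/b,\qquad y(t)=\omega b\sqrt t,\]
and define the times $s$ and $h$ by
\[y(s)=z_0/2,\qquad y(h)=4\log\log N.\]
The Gaussian maximal inequality gives
\begin{equation}\label{gauss}
\P_\theta(S_t\geq x)\leq e^{x/2}N^{-x^2/y(t)^2},\qquad x,t>0.
\end{equation}
In particular, \eqref{negl} and \eqref{count} hold for this $h$ with $p=o(\eta)$, and
\begin{equation}\label{early}
\sum_i\P_1(\tau_i\leq2s)\leq N\P_1(S_{2s}\geq z_0)=O(1/N).
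\end{equation}

\begin{lemma}\label{strike}
For large $N$ and all $t\leq h$,
\[(1-\eta)\big(z_0\vee y(t)\big)\leq\zeta(t)\leq(1+\eta)\big(z_0\vee y(t)\big).\]
\end{lemma}

\begin{proof}
If the lower bound fails, then $z_0\leq\zeta(t)<(1-\eta)y(t)$. On the event $\{Y_t\geq(1-\eta/2)y(t)\}$, stopping at $t$ gives a reward of at least $e^{-rh}(1-k)\eta z_0/2$. For large $N$, the $\P_0$-probability of this event is at least the probability that a standard normal variable exceeds $b-1/4$, which is of order $e^{b/4}/(bN)$. Thus $\sum_iu_i$ is at least a constant times $e^{b/4}/b^2$, contradicting \eqref{total}.

Suppose that the upper bound fails. Let $w=z_0\vee y(t)$, and let $t_1\leq t$ be the infimum of the times at which $\zeta>(1+\eta/2)w$. By \eqref{negl}, $\zeta(t)-\zeta(t_1)\geq\eta z_0/3$, and a player who stops in $(t_1,t]$ has $Y_{\tau_i}\geq(1+\eta/4)w$. By \eqref{count} and \eqref{gauss},
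\[\zeta(t)-\zeta(t_1)\leq\log\frac{F_1(t_1)}{F_1(t)}\leq2N\P_1\big(S_t\geq(1+\eta/4)w\big)\leq2(\log N)^4e^{-b/4}=o(\eta),\]
which is a contradiction.
\end{proof}

Denote by $Y^*$ and $W^*$ the processes of the winner. The next lemma says that at time $s$ she is close to the straight line from the origin to the point $(\gamma,y(\gamma))$.

\begin{lemma}\label{line}
There are events $\Gamma=\Gamma_N\subseteq\{2s<\gamma\leq h\}$ with $\P_1(\Gamma^c)=O((\log N)^{-2})$ such that, uniformly on $\Gamma$,
\[Y^*_s=(1+o(1))\,\frac{\omega bs}{\sqrt\gamma}.\]
\end{lemma}

\begin{proof}
By \eqref{early}, \eqref{tail} and Lemma~\ref{strike}, we have $2s<\gamma\leq h$ outside an event of $\P_1$-probability $O((\log N)^{-2})$. In that case \eqref{above}, \eqref{negl} and Lemma~\ref{strike} give $Y^*_\gamma\geq(1-2\eta)y(\gamma)$, and therefore $W^*_\gamma\geq(1-3\eta)b\sqrt\gamma$. Let $t$ be the first point of the grid $\{2s(1+\eta)^j:j\geq0\}$ with $t\geq\gamma$. For large $N$ there are at most $b^2$ possible values of $t$, and $W^*_\gamma\geq(1-4\eta)b\sqrt t$.

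For a fixed grid point $t$ and a fixed player, put $\kappa=b/\sqrt t$ and $\mathcal E_u=\exp(\kappa W_u-\kappa^2u/2)$. If $W_u\geq(1-4\eta)b\sqrt t$ for some $u\in[s,t]$, then $\mathcal E_u\geq Ne^{-4b}$. Let $D=\{|W_s-\kappa s|\geq b^{3/4}\sqrt s\}$. By Doob's inequality, applied conditionally at time $s$,
\[\P_1\Big(D,\ \sup_{u\geq s}\mathcal E_u\geq Ne^{-4b}\Big)\leq\frac{e^{4b}}N\,\E_1[\mathcal E_s;D]\leq\frac2N\exp\big(4b-b^{3/2}/2\big).\]
The sum over all players and grid points is $o((\log N)^{-2})$. Off these events, $|W^*_s-\kappa s|<b^{3/4}\sqrt s$. This is $o(\kappa s)$, since $\sqrt{t/s}=O(\log b)$. Finally, $t/\gamma\to1$, and the drift $\omega^2s/2$ is also $o(\kappa s)$.
\end{proof}

\begin{theorem}\label{brownian}
Assume \eqref{k}, and let the signals be Brownian. For every sequence of Nash equilibria and every $z\geq z_0$,
\begin{equation}\label{law}
\P_1\left(\gamma>\frac{z^2}{2\omega^2\log N}\right)\to\frac{1-k}{k(e^z-1)},\qquad\P_0\left(\gamma>\frac{z^2}{2\omega^2\log N}\right)\to\frac{1-k}{1-e^{-z}}.
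\end{equation}
Moreover, the total value satisfies \eqref{entropy}.
\end{theorem}

\begin{proof}
At $t=z^2/(2\omega^2\log N)$ we have $\zeta(t)\to z$ by Lemma~\ref{strike}. Thus \eqref{law} follows from Theorem~\ref{main}(i) and \eqref{I0}. By \eqref{tail} and Lemma~\ref{strike}, $\P_1(y(\gamma)>z,\ \gamma\leq h)\leq e^{-z/2}/k$ for all $z\geq0$ when $N$ is large. Dominated convergence then gives
\begin{equation}\label{mean}
k\E_1[y(\gamma);\Gamma]\to kz_0+\int_{z_0}^\infty\frac{1-k}{e^z-1}\,dz=-k\log k-(1-k)\log(1-k).
\end{equation}

To compute the payoffs we use the envelope and integration by parts argument of auction theory \cite{My}, applied to the information held at time $s$; see \cite{ES} for a dynamic version. Fix $i$, and let
\[v(x)=\sup_\sigma\E_0\left[e^{-r(s+\sigma)}\big(ke^xL_\sigma F^i_1(s+\sigma)-F^i_0(s+\sigma)\big)\right].\]
This is a supremum of functions $\alpha e^x-\beta$ with $0\leq\alpha\leq k$ and $\beta\geq0$, including the zero function. Hence $v$ is a convex non-decreasing function of $e^x$, and $v(-\infty)=0$. Off a countable set it is differentiable, with
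\[0\leq v(x)\leq v'(x)\leq ke^x.\]
By the Markov property, $v(Y_s)$ is the optimal conditional reward from time $s$ onwards. Therefore
\begin{equation}\label{dp}
0\leq u_i-\E_0[v(Y_s)]\leq k\P_1(\tau_i\leq s).
\end{equation}

On $\{\tau_i>s\}$, and given $\F^i_s$, the continuation of $\tau_i$ defines one of the functions $\alpha e^x-\beta$. By optimality, this function touches $v$ from below at $x=Y_s$. Since $Y_s$ has a density, it follows that
\[v'(Y_s)=\alpha e^{Y_s}=k\E_0\left[e^{-r\tau_i}L_{\tau_i}F^i_1(\tau_i)\mid\F^i_s\right]\quad\text{a.s. on }\{\tau_i>s\}.\]
Thus, for every Borel function $\phi$ with $0\leq\phi\leq1$,
\begin{equation}\label{envelope}
0\leq\E_0[v'(Y_s)\phi(Y_s)]-k\E_1\left[e^{-r\gamma}\phi(Y^i_s);\ i\text{ wins},\ \gamma>s\right]\leq k\P_1(\tau_i\leq s).
\end{equation}

Let $M(x)$ be $\P_0(Y_s>x)$ divided by the $\P_0$-density of $Y_s$ at $x$. For large $N$ we have $M\leq1$ on $(0,\infty)$. Integration by parts gives
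\[\E_0[v(Y_s)]=\int_{-\infty}^\infty v'(x)\P_0(Y_s>x)\,dx=\E_0[v'(Y_s)M(Y_s);Y_s>0]+e_i,\]
where the contribution $e_i$ from $x<0$ satisfies
\[0\leq e_i\leq v(0)\leq4\,\E_0[v'(Y_s);0<Y_s<\omega\sqrt s].\]
In the last step we used that $\P_0(0<Y_s<\omega\sqrt s)\geq1/4$ for large $N$.

By Lemma~\ref{line}, $Y^*_s/(\omega\sqrt s)=(1+o(1))b\sqrt{s/\gamma}\to\infty$ uniformly on $\Gamma$. Apply \eqref{envelope} with $\phi=M1_{(0,\infty)}$ and with $\phi=1_{(0,\omega\sqrt s)}$, and sum over $i$. In view of \eqref{early} and \eqref{dp}, this yields
\[\sum_iu_i=k\E_1[e^{-r\gamma}M(Y^*_s);\Gamma]+O((\log N)^{-2}).\]
The asymptotics of the Gaussian tail give, uniformly on $\Gamma$,
\[M(Y^*_s)=(1+o(1))\frac{\omega^2s}{Y^*_s}=(1+o(1))\frac{y(\gamma)}{2\log N}.\]
Since $e^{-r\gamma}\to1$ uniformly on $\Gamma$, formula \eqref{entropy} follows from \eqref{mean}.
\end{proof}

The limits in \eqref{law} satisfy $1-F_0=k(1-F_1)$. In the limit, a good candidate is always hired and a bad candidate is hired with probability $k$. Given that a hire takes place, its rescaled time has the same law in the two states.

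\section{An example: counting successes}

Now let $X$ be a Poisson process with intensity $\lambda_\theta>0$, and put $\rho=\lambda_1/\lambda_0\neq1$. Then
\[Y_t=X_t\log\rho-(\lambda_1-\lambda_0)t.\]
If $\rho<1$, the jumps are bad news and the total value tends to zero.

If $\rho>1$, then $J=\log\rho$, and on $((n-1)J,nJ)$ we have $q_\theta=\lambda_\theta^n$ and $m=\rho^n$. Let $n_0$ be the least integer with $k\rho^{n_0}>1$. The limiting value in Theorem~\ref{main} is positive, and it is given by
\[I(\infty)=\frac{\log(k\rho^{n_0})}{\rho^{n_0}-1}+\log\rho\sum_{n>n_0}\frac1{\rho^n-1}.\]
The horizon has infinitely many time scales $N^{-1/n}$, $n\geq n_0$, each with positive limiting probability. Indeed, Theorem~\ref{main}(iii) gives
\[\P_\theta\left(\frac{N\gamma^n}{n!}>x\right)\to\exp\big\{-I(z_n)-\theta(z_n-z_0)-\lambda_\theta^nx\big\},\qquad0<x<\frac{nJ-z_n}{\lambda_1^n-\lambda_0^n}.\]
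If $k\rho>1$, the first stage is an exponential horizon as in \cite{EW}, with rates $N\lambda_\theta$. It ends when the silence of the rivals offsets one success. On the next time scale two successes are needed, and so on.

Finally, keep $\rho>1$ and give every player a second, conditionally independent signal. If it is Brownian, the limiting value is unchanged. Suppose instead that it is Poisson with intensity ratio $\rho'\in(1,\rho)$. Then $J$ is unchanged and $m\leq\rho^n$ on $((n-1)J,nJ)$, with strict inequality for $z<(n-1)J+\log\rho'$. Thus $I(\infty)$ increases, and the additional information strictly lowers the limiting value.

\section{An example: tests with exponential scores}

Suppose that tests are completed at a Poisson rate which is the same in both states, and that each test gives an exponentially distributed score with mean $\mu_\theta$, where $\mu_0<\mu_1$. A score $x$ changes $Y$ by
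\[\log\frac{\mu_0}{\mu_1}+x\left(\frac1{\mu_0}-\frac1{\mu_1}\right).\]
Hence $J=\infty$, and on $(0,\infty)$ the measure $\nu$ has a density proportional to $e^{-\alpha y}$, where $\alpha=\mu_1/(\mu_1-\mu_0)$. It follows that
\[m(z)=\frac{\mu_1}{\mu_0}e^z,\qquad e^{-I(z)}=\frac{\mu_1-k\mu_0}{\mu_1-e^{-z}\mu_0},\qquad z\geq z_0.\]
By Theorem~\ref{main}, the horizon lives on the time scale $1/N$, the probability that a bad candidate is hired tends to $k\mu_0/\mu_1$, and
\[\sum_{i=1}^NV_i\to\pi d\left(1-\frac{\mu_0}{\mu_1}\right).\]
Under \eqref{k}, the fraction of the full-information value that survives competition is therefore $1-\mu_0/\mu_1$, regardless of the prior, the discount rate and the frequency of the tests.

\end{document}
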